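# Online Stochastic Matching: Delay and Complexity of Priority Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a stochastic matching model, items of $n$ classes arrive as independent Poisson streams and leave in pairs along the edges of a simple graph. We study greedy priority policies: each arrival scans a fixed or randomly drawn list of its neighbors and takes the first available item. Such a policy can be unstable on a stabilizable problem, and its stationary distribution is rarely explicit. We analyze it through its *gap* $\delta$. This is the $\ell_1$ distance from the arrival-rate vector to the instability region of the policy or, if the policy is unstable, minus the growth rate of the backlog. With the total arrival rate normalized to one, we prove three results. Every stable priority policy, on every graph, has delay between $\lambda_{\min}/(128\delta)$ and $Cn^4/\delta$, where $\lambda_{\min}$ is the smallest arrival rate and $C$ is an absolute constant. Whenever $\delta\ne0$, a randomized algorithm decides stability in time polynomial in $n$ and $1/|\delta|$. With rates written in binary, deciding stability is PP-hard, even for policies that rank the edges by reward.

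## 1. Introduction.

Stochastic matching models describe systems in which items arrive at random and wait for a compatible partner, as in kidney exchange or online marketplaces. A model consists of a compatibility graph $G$ on $n$ classes, a vector $\lambda$ of Poisson arrival rates with sum $\Lambda$, and a policy $\Phi$ that chooses among the available partners.

This paper is about *priority policies*, under which an arrival ranks the compatible classes and takes an item from the best nonempty one. They use no information on queue lengths beyond emptiness. The Highest-Reward-First (HRF) policy, which always performs the most valuable available match, is the leading example.

### 1.1. Motivation.

Comte, Mathieu, Varma, and Bušić [1] answer three basic questions for a controller who is free to choose the policy.

- Stabilizability can be checked by linear programming.
- The achievable matching rates fill the relative interior of an explicit polytope.
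- Under Match-the-Longest (ML), the mean backlog is at most $n\Lambda/(2\delta_{\rm CRP})$, where $\delta_{\rm CRP}$ is the smallest slack in the stabilizability conditions.

They also point out that priorities, although natural when matches carry rewards, can destroy stability and produce matching rates that do not follow the rewards.

An operator who uses priorities faces the same three questions for one given policy. Is it stable? Which point of the polytope does it select? How long do items wait? Linear programming no longer answers them, because the stability boundary depends on stationary probabilities of multidimensional reflected random walks. Even on the six-node Fish graph of [1], the stability of a single HRF policy is proved by a dedicated argument.

### 1.2. Contributions.

We measure the slack of a priority policy by its *gap* $\delta$ (Definition 1). For a stable policy, this is the distance from $\lambda$ to the nearest rate vector that makes the same policy unstable.

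First, we determine the order of the delay. For every simple graph and every stable priority policy, the mean backlog lies between $\lambda_{\min}/(128\delta)$ and $Cn^4\Lambda/\delta$ (Theorem 1). The bounds hold throughout the stability region, including near corners where many queues are almost critical at once.

Second, we show that simulation evaluates any priority policy efficiently (Theorem 2). The gap can be estimated within $\varepsilon\Lambda$, with fixed confidence, from $O(n^4/\varepsilon^2)$ arrivals. If $\delta\neq0$, stability can therefore be decided in randomized time polynomial in $n$ and $\Lambda/|\delta|$. For a stable policy, the matching rates can be estimated in time polynomial in these parameters, $\Lambda/\lambda_{\min}$, and $1/\varepsilon$.

Third, deciding the stability of an HRF policy with rates written in binary is PP-hard, even on stabilizable problems (Theorem 3). The reduction shows that $\Lambda/|\delta|$ cannot be replaced by its logarithm in the running time, unless $\mathrm{PP}=\mathrm{BPP}$.

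The first two results rest on a finite-horizon estimate. After $T$ arrivals, the mean backlog is within $Cn^{3/2}\sqrt T$ of its asymptotic linear growth, however slowly the chain mixes (Proposition 2). The delay bound also uses the fact that a large backlog cannot keep circulating rapidly among the queues (Lemma 4).

### 1.3. State of the art.

**Stability of priority policies.** Mairesse and Moyal [2] introduced the model and proved that ML stabilizes every stabilizable problem. They also computed the stability regions of two priority policies on the paw graph with symmetric rates. Bušić, Gupta, and Mairesse [3] had shown that priorities can lose capacity in the bipartite model. Moyal and Perry [4] extended this negative result to a large family of graphs by studying the system with one very long queue. Priority dynamics are nonexpansive in $\ell_1$ [4, 5], a property we use throughout. Our preliminary formula for the gap (Proposition 1) is a short saturation argument in the spirit of [4] and of Baccelli and Foss [6]. By itself, it gives neither a delay bound nor a simulation horizon.

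**Delay under priorities.** Kerimov, Ashlagi, and Gurvich [7] obtained bounded regret for a particular priority policy on trees. The closest work is that of Kerimov, Qian, Yang, and Yu [8]. They design a priority policy on the support of a nondegenerate optimal solution, whose components are trees (with discarding) or odd-unicyclic graphs. They prove that its backlog is at most of order one over the general position gap. Their proof uses the cycle structure to limit how often the backlog moves between queues, and then applies a quadratic drift argument. We borrow this last step. Lemma 4 replaces the structural one and holds for all graphs and all priority lists.

**Complexity.** Stability is undecidable for constrained homogeneous random walks [9], and for deterministic multiclass networks under buffer priorities when finite buffers and zero service times are allowed [10]. Priority matching models are constrained homogeneous random walks, so Theorem 2 identifies a natural subclass that is tractable away from its stability boundary. Stabilizability of a matching problem is decidable in polynomial time [1, 2].

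### 1.4. Outline.

Section 2 defines the model, and Section 3 expresses the gap through saturated systems. Section 4 treats delay, and Section 5 treats complexity. Section 6 lists open extensions. The longer proofs are in Appendices A and B.

## 2. Stochastic matching with priorities.

### 2.1. Graph, arrivals, and policy.

Let $G=(V,E)$ be a simple graph with $n$ nodes, none of them isolated. Class-$i$ items arrive at rate $\lambda_i>0$. We write $\Lambda=\sum_i\lambda_i$ and $\lambda_{\min}=\min_i\lambda_i$. The norm $\|\cdot\|$ is always $\ell_1$. For $J\subseteq V$, the vector $\mathbf 1_J$ is the indicator of $J$, and $[x]_J$ is $x$ with its coordinates outside $J$ set to zero. The letter $C$ denotes absolute constants.

A *priority policy* gives, for each class, a probability distribution on the orderings of its neighbors. Each arrival draws an ordering independently and is matched with the first class whose queue is nonempty. If there is none, it waits. This covers HRF policies (edges ranked by distinct rewards), arbitrary fixed lists, and the uniform choice among nonempty classes. Filtering out some edges, as in [1], amounts to replacing $G$ by a subgraph.

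The *input* $\xi_t$ consists of the class and the list of the $t$-th arrival. The inputs are i.i.d. Let $Q_t$ be the queue vector after $t$ arrivals and $Q(\tau)$ the queue vector at time $\tau$, starting from the empty state. Both are irreducible Markov chains on the integer vectors with independent support, and they have the same stationary measures.

### 2.2. Performance.

The model is *stable* if these chains are positive recurrent. We then write $Q_\infty$ for a stationary queue vector. The *delay* is $\mathbb E\|Q_\infty\|/\Lambda$, by Little's law. The *matching rate* $\mu_k$ of edge $k$ is $\Lambda$ times the stationary probability that the next arrival is matched along $k$.

Whether or not the model is stable, its *growth rate* is $\gamma=\Lambda\lim_t\mathbb E\|Q_t\|/t$. Section 3 shows that this limit exists.

**Definition 1 (Gap).** Fix $G$ and a priority policy. If the model is stable at $\lambda$, its gap is
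$$\delta=\inf\{\|\lambda-\lambda'\|:\ \lambda'\in\mathbb R^n_{>0},\ \text{the model is unstable at }\lambda'\}.$$
Otherwise, its gap is $\delta=-\gamma$.

### 2.3. Dynamics on real states.

It is convenient to allow any state $x\in\mathbb R^n_{\ge0}$. An input $\xi$ brings one unit of mass, which cancels mass from the listed classes in order. Whatever remains joins the arriving class. Call the new state $f_\xi(x)$. On integer states, this is the original dynamics. Write $Q^x_t$ for the trajectory from $x$, and set
$$\Delta_t(x)=\|Q_t^x\|-\|x\|.$$

**Lemma 1.**

1. $\|f_\xi(x)-x\|=1$ and $\|f_\xi(x)-f_\xi(y)\|\le\|x-y\|$.
2. If $x_j\ge1$ and $p\ge0$, then $f_\xi(x+p\mathbf 1_j)=f_\xi(x)+p\mathbf 1_j$.
3. If $x\le y$, then $\Delta_t(x)-2\|y-x\|\le\Delta_t(y)\le\Delta_t(x)$.
4. Inserting one input moves the final state by at most $1$. Replacing one moves it by at most $2$.

*Proof.* The mass cancelled and the mass that joins add up to one. Now raise $x_j$ by $p$. The amount taken from $j$ rises by some $a\in[0,p]$, with $a=0$ if $x_j\ge1$ or if $j$ is not listed. The amounts taken from later classes and the remainder fall by $a$ in total. The image therefore moves by $(p-a)+a=p$. This proves (2), and (1) follows by changing one coordinate at a time.

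If $x\le y$, then $\big|\|Q^y_t\|-\|Q^x_t\|\big|\le\|y-x\|=\|y\|-\|x\|$, which gives (3). Statement (4) follows from (1). ∎

We use two standard inequalities [11]. Let $F$ be a function of independent inputs that moves by at most $c_u$ when input $u$ is replaced. The Efron–Stein inequality gives $\sum_j\operatorname{Var}F_j\le\frac12\sum_uc_u^2$. For real $F$, McDiarmid's inequality gives $\mathbb Ee^{r(F-\mathbb EF)}\le\exp(r^2\sum_uc_u^2/8)$.

## 3. The gap and saturated systems.

For $J\subseteq V$, let $\Delta_t^J=\Delta_t(L\mathbf 1_J)$ with $L\ge t$. By Lemma 1(2), this does not depend on $L$. We say that the classes in $J$ are *saturated*. By Lemma 1(3), the sequence $\mathbb E\Delta_t^J$ is subadditive, so
$$a_J=\lim_t\frac{\mathbb E\Delta^J_t}{t}=\inf_t\frac{\mathbb E\Delta^J_t}{t} \tag{1}$$
exists. In particular, $\gamma=\Lambda a_\emptyset$. For a single class $i$, write $\Delta^i_t$ for $\Delta_t^{\{i\}}$ and set $\delta_i=-\Lambda a_{\{i\}}$. These definitions also make sense when some rates vanish.

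**Proposition 1.** We have $\delta=\min_i\delta_i$, and the model is stable if and only if $\delta>0$. Each $\delta_i$ is $1$-Lipschitz in $\lambda$, and the set $\{\lambda:\delta=0\}$ has Lebesgue measure zero.

*Proof.* Let $\delta_*=\min_i\delta_i$. When $i$ is saturated, its neighbors never wait, so class-$i$ arrivals simply join their queue. The change in backlog by time $\tau$ is thus $A_i(\tau)-S_i(\tau)$. Here $A_i$ counts class-$i$ arrivals, and $S_i$ is the number of class-$i$ items matched minus the number of other items waiting. The process $S_i$ does not depend on class-$i$ arrivals. Lemma 1(3) and (1) give
$$\|Q(\tau)\|\ge A_i(\tau)-S_i(\tau),\qquad \mathbb ES_i(\tau)\le(\lambda_i+\delta_i)\tau, \tag{2}$$
and $\mathbb ES_i(\tau)/\tau\to\lambda_i+\delta_i$.

Hence raising $\lambda_i$ by $u$ lowers $\delta_i$ by $u$. The Lipschitz bound follows from Lemma 1(4), since arrival processes with rates $\lambda$ and $\lambda'$ can be coupled to differ at rate $\|\lambda-\lambda'\|$. By Fubini's theorem, each set $\{\delta_i=0\}$ has measure zero.

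If $\|x\|\ge nt$, some coordinate of $x$ is at least $t$. Therefore
$$\mathbb E\Delta_t(x)\le\max_i\mathbb E\Delta^i_t. \tag{3}$$
If $\delta_*>0$, the right side is negative for large $t$, and Foster's criterion gives stability.

Suppose instead that $\delta_i\le0$. Adding an arrival changes $S_i(\tau)$ by at most one, so the Poisson Poincaré inequality [12, Theorem 18.7] gives $\operatorname{Var}S_i(\tau)\le\Lambda\tau$. Thus $S_i(\tau)\le\lambda_i\tau+\sqrt{2\Lambda\tau}$ with probability at least $1/2$. Independently, the probability that $A_i(\tau)\ge\lambda_i\tau+2\sqrt{2\Lambda\tau}$ has a positive limit. By (2), $Q(\tau)$ is not tight, and the model is unstable.

Stability is therefore equivalent to $\delta_*>0$. In that case, the distance to instability is at least $\delta_*$ by the Lipschitz bound. It equals $\delta_*$ because we may add $\delta_*$ to the rate of a minimizing class.

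It remains to show that $\gamma=(-\delta_*)^+$. The lower bound follows from (2). For the upper bound, fix $t$ and let $g$ be the positive part of the right side of (3). Let $N_k$ be the martingale part of $\|Q_{kt}\|$; its increments are bounded by $2t$. Considering the last index at which the backlog is below $nt$, we get
$$\|Q_{kt}\|\le(n+1)t+kg+2\max_{l\le k}|N_l|. \tag{4}$$
The last term has mean $O(t\sqrt k)$, so $a_\emptyset\le g/t$. Now let $t\to\infty$. ∎

**Example 1 (Kayak paddle).** Join the triangles $\{1,2,3\}$ and $\{5,6,7\}$ by the path 3–4–5, and take $\lambda=(4,4,9,3,9,4,4)$. This problem is stabilizable by [1]: the conservation equation has a positive solution, with rate $3/2$ on the path edges, $1/4$ on $\{1,2\}$ and $\{6,7\}$, and $15/4$ elsewhere.

Suppose class 4 prefers class 3, and saturate class 5. The first triangle is then a birth–death chain with three branches. Queue 3 is empty with probability $(1+\frac89)/(1+\frac89+\frac92)=\frac{34}{115}$. Hence $\delta_5=8+3\cdot\frac{34}{115}-9<0$. By symmetry, no priority policy with deterministic lists is stable.

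## 4. Delay of priority policies.

### 4.1. Finite-horizon estimate.

A saturated system may itself be critical, or may mix arbitrarily slowly. Nevertheless, the limit (1) is always approached at a uniform rate.

**Proposition 2.** For every graph, rate vector, priority policy, $J\subseteq V$, and $T\ge1$,
$$0\le\mathbb E\Delta^J_T-a_JT\le Cn^{3/2}\sqrt T.$$

*Proof.* See Appendix A.2. ∎

### 4.2. Delay is of order one over the gap.

**Theorem 1.** For every stable priority policy on a simple graph with $n$ nodes,
$$\frac{\lambda_{\min}}{128\,\delta}\ \le\ \mathbb E\|Q_\infty\|\ \le\ C\,\frac{n^4\Lambda}{\delta}.$$
Moreover, $\sup_t\mathbb E\|Q_t\|\le2\,\mathbb E\|Q_\infty\|$.

*Sketch of the proof (see Appendix A.4 for the complete proof).* Let $\Lambda=1$ and ignore powers of $n$. By Proposition 2, a saturated system has negative drift over $T\approx\delta^{-2}$ arrivals. Inequality (3) exploits this only when the backlog is of order $T$, whereas we need a backlog of order $\sqrt T$.

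Such a backlog might pass from queue to queue too quickly for any class to look saturated. We exclude this by comparing a trajectory with its own time shifts. Each time a queue fills and empties, the shifted copies move closer together, and they can never move apart. Some queue must therefore stay nonempty for a fixed fraction of the horizon, which produces the required drift. ∎

Write $V(\mathcal I)$ for the neighborhood of a set $\mathcal I$. The complete resource pooling gap of [1] is the minimum over nonempty independent sets
$$\delta_{\rm CRP}=\min_{\mathcal I}\Big(\sum_{j\in V(\mathcal I)}\lambda_j-\sum_{i\in\mathcal I}\lambda_i\Big).$$
A problem is stabilizable exactly when $\delta_{\rm CRP}>0$ [2], and $\delta_{\rm CRP}$ is then its $\ell_1$ distance to the non-stabilizable problems. This gives the following consequence.

**Corollary 1.** If a priority policy on $G$ is stable for every stabilizable $\lambda$, then $\mathbb E\|Q_\infty\|\le Cn^4\Lambda/\delta_{\rm CRP}$ for every such $\lambda$.

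A qualitative proof of maximal stability thus yields the ML delay bound of [1], up to a factor $Cn^3$. For example, this recovers the inverse-gap bound of [8] on odd-unicyclic graphs from the stability of their policy alone.

## 5. Complexity of evaluating a priority policy.

### 5.1. Algorithms.

We measure cost in simulated arrivals. Each one requires drawing an input and $O(n)$ further operations.

**Theorem 2.** Consider any priority policy on a simple graph, and let $\varepsilon,\eta\in(0,1)$. Each task below can be performed with success probability at least $1-\eta$.

1. Estimate $\delta$ within $\varepsilon\Lambda$, using $O\big(n(n^3+\log(1/\eta))/\varepsilon^2\big)$ arrivals.
2. If $\delta\ne0$, decide stability and estimate $\delta$ within a factor of two, without prior knowledge of $\delta$. On success, the cost is polynomial in $n$, $\Lambda/|\delta|$, and $\log(1/\eta)$.
3. Given $\delta_0$ with $0<\delta_0\le\delta$, estimate all matching rates within $\varepsilon\Lambda$. The mean cost is polynomial in $n$, $\Lambda/\delta_0$, $\Lambda/\lambda_{\min}$, $1/\varepsilon$, and $\log(1/\eta)$.

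The last statement needs a mixing bound, which we obtain from a variant of Ornstein's coupling of random walks.

**Lemma 2.** If the model is stable and $\lambda_{\min}\tau\ge1$, the total variation distance between $Q(\tau)$ and $Q_\infty$ is at most $3\,\mathbb E\|Q_\infty\|/\sqrt{\lambda_{\min}\tau}$.

*Proof.* Couple two copies $X$ and $Y$ as follows. While they differ, select a class $j$ with $X_j\ne Y_j$, say $X_j>Y_j$. Give the copies independent class-$j$ arrivals, and let them share all other inputs.

A class-$j$ arrival in $Y$ reduces $D=\|X-Y\|$ by one. Indeed, it either joins queue $j$ or removes an item from a neighbor of $j$, and all those neighbors are empty in $X$. A class-$j$ arrival in $X$ raises $D$ by at most one, and shared inputs do not raise it. So $D$ is a supermartingale. For an integer $a$, the process $D(2a-D)$ has drift at most $-2\lambda_{\min}$ while $0<D<a$.

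Starting from $d<a$, the distance therefore reaches $a$ before $0$ with probability at most $d/a$. It leaves $(0,a)$ in mean time at most $ad/\lambda_{\min}$. The copies fail to meet by time $\tau$ with probability at most $d/a+ad/(\lambda_{\min}\tau)$, a bound that is trivial for $d\ge a$. Take $a=\lceil\sqrt{\lambda_{\min}\tau}\rceil$, with one copy empty and the other stationary. ∎

*Proof of Theorem 2.* (1) Simulate $\Delta^i_T$ once for each $i$, with $T=\lceil C(n^3+\log(1/\eta))/\varepsilon^2\rceil$. By Proposition 2, the bias of $\Delta_T^i/T$ is at most $\varepsilon/2$. By McDiarmid's inequality, it deviates from its mean by more than $\varepsilon/2$ with probability at most $2e^{-\varepsilon^2T/8}\le\eta/n$. Return $\hat\delta=-\Lambda\max_i\Delta^i_T/T$.

(2) Run (1) with accuracy $2^{-k}$ and failure probability $\eta2^{-k}$ for $k=1,2,\dots$, until $|\hat\delta|>2^{1-k}\Lambda$. If no run fails, this happens at the latest when $2^{-k}<|\delta|/(3\Lambda)$. At that point $|\hat\delta-\delta|<|\hat\delta|/2$.

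(3) By Theorem 1 and Lemma 2, at time $\tau=Cn^8\Lambda^2/(\lambda_{\min}\delta_0^2\varepsilon^2)$ the chain is within $\varepsilon/2$ of stationarity. Record the edge, if any, used by the next arrival. By Hoeffding's inequality, $O(\varepsilon^{-2}\log(n/\eta))$ independent runs suffice. ∎

### 5.2. Hardness.

**Theorem 3.** Given a stabilizable problem $(G,\lambda)$, with rational rates written in binary, and distinct edge rewards, it is PP-hard to decide whether the HRF policy is stable. This remains true under the promise $|\delta|\ge2^{-Cn}\Lambda$.

*Sketch of the proof (see Appendix B for the complete proof).* An almost critical triangle behaves like a fair random bit that changes slowly. A clause class adjacent to its literals holds items essentially when the clause is false. A hub class serves the clauses first and a leaf afterwards. The service offered to the leaf is then almost proportional to the number of satisfying assignments. ∎

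## 6. Possible extensions.

We do not know the best power of $n$ in Theorem 1. The algorithm of Theorem 2(2) need not stop when $\delta=0$, and we leave open whether stability is decidable on all rational instances. Finally, the proofs rely on Lemma 1, which fails on general hypergraphs, where one extra item can cause several others to leave.

## Appendix A. Supplementary material of Section 4.

### A.1. Concentration of whole trajectories.

**Lemma 3.** Let $X_s=F_{\xi_s}(X_{s-1})$ take values in $\mathbb R^n_{\ge0}$, with $X_0$ deterministic. Assume that each $F_\xi$ is nonexpansive and that $\|F_\xi(x)-F_{\xi'}(x)\|\le2$ for all $x,\xi,\xi'$. Then
$$\mathbb E\max_{s\le T}\|X_s-\mathbb EX_s\|\le C\sqrt{nT}.$$

*Proof.* We use dyadic chaining and may assume $T=2^k$. Let $\mathcal F_s$ be generated by the first $s$ inputs. For an interval $(a,b]$ of length $h$, obtain $X'_b$ from $X_a$ by using fresh inputs, and put
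$$Z_{a,b}=\mathbb E\big[\|X_b-X'_b\|\mid\mathcal F_b\big].$$
Given $\mathcal F_a$, the Efron–Stein and Cauchy–Schwarz inequalities bound the mean of $Z_{a,b}$ by $2\sqrt{2nh}$. Replacing one input in $(a,b]$ moves $Z_{a,b}$ by at most $2$. By McDiarmid's inequality, the maximum of $Z_{a,b}$ over any $N$ intervals of length $h$ has mean at most $2\sqrt{2nh}+\sqrt{2h\log N}$.

The map $x\mapsto\mathbb E[X_s\mid X_b=x]$ is nonexpansive. Hence, simultaneously for all $s\ge b$,
$$\big\|\mathbb E[X_s\mid\mathcal F_b]-\mathbb E[X_s\mid\mathcal F_a]\big\|\le Z_{a,b}.$$
Each interval $(0,s]$ is a disjoint union of dyadic intervals of distinct lengths. Telescoping bounds the required expectation by
$$\sum_{l=0}^k\sqrt{T2^{-l}}\,\big(2\sqrt{2n}+\sqrt{2l\log2}\big)\le C\sqrt{nT}.\qquad∎$$

### A.2. Proof of Proposition 2.

The lower bound is (1). For the upper bound, assume $T\ge2$. We make the dynamics contracting by discounting, a classical device for nonexpansive maps [13]. The resulting equilibrium identifies a block of $T$ steps that can be repeated indefinitely.

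**A discounted chain.** Let $U=V\setminus J$. For $y$ supported on $U$, define
$$F_\xi(y)=(1-1/T)\,[f_\xi(y+\mathbf 1_J)]_U.$$
These maps are contractions and preserve $\{y\ge0:\|y\|\le T\}$. Their backward iterates converge to a stationary state $X^*$. Replacing the $u$-th most recent input moves $X^*$ by at most $2(1-1/T)^u$. With $m=\mathbb EX^*$, the Efron–Stein inequality gives $\mathbb E\|X^*-m\|\le\sqrt{2nT}$.

Run this chain from $X_0=m$. Coupling it with a stationary copy gives $\|\mathbb EX_s-m\|\le\sqrt{2nT}$. By Lemma 3 and Markov's inequality, the event
$$\mathcal E=\Big\{\max_{s\le T}\|X_s-m\|\le K\Big\}$$
has probability at least $1/2$ for some $K=C\sqrt{nT}\ge1$.

Write $X_s=X_{s-1}+[g_s]_U-d_s$, where $g_s$ is the increment of $f_{\xi_s}$ at $X_{s-1}+\mathbf 1_J$ and $d_s=X_s/(T-1)\ge0$. Split $U$ into
$$I=\{j\in U:m_j\ge K+1\},\qquad R=U\setminus I.$$

**Removing the discount.** Let $z$ equal $m$ on $R$, be at least $K+1$ on $I$, and be at least $T$ on $J$. Set
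$$Y_s=z+\sum_{u\le s}\big(g_u-[d_u]_R\big).$$
Then $Y_s=X_s$ on $R$. On $\mathcal E$ and for $s<T$, both $Y_s$ and $X_s+\mathbf 1_J$ are at least one outside $R$. For $j\in I$, this uses $Y_{s,j}\ge z_j+X_{s,j}-m_j$. Lemma 1(2) therefore gives $Y_s=f_{\xi_s}(Y_{s-1})-[d_s]_R$ for $s\le T$. By nonexpansiveness, on $\mathcal E$,
$$\|Q^z_T-Y_T\|\le\sum_{s\le T}\|[d_s]_R\|\le2\big(n(K+1)+K\big)\le6nK. \tag{5}$$
The displacement $Y_T-z$ does not depend on $z$, and its restriction to $R$ has norm at most $K$ on $\mathcal E$.

We use two choices of $z$. The first, $z^0$, equals $K+1$ on $I$ and $T$ on $J$. The second, $z^1$, equals some $L\ge T+K+1$ outside $R$. The displacement $D=Q_T^{z^1}-z^1$ is unchanged if the coordinates of $z^1$ outside $R$ are replaced by any values at least $T$. Define the $1$-Lipschitz function
$$w(v)=\sum_{j\notin R}v_j-\sum_{j\in R}|v_j|.$$
Applying (5) to both choices shows that $w(D)-\Delta_T(z^0)\ge-14nK$ on $\mathcal E$.

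This random variable moves by at most $4$ when an input is replaced, so its variance is at most $8T$. Since $\mathbb P(\mathcal E)\ge1/2$, Chebyshev's inequality shows that its mean is at least $-14nK-4\sqrt T$. Lemma 1(3) also gives $\Delta_T(z^0)\ge\Delta_T^J-2n(K+1)$. Consequently,
$$\mathbb Ew(D)\ge\mathbb E\Delta_T^J-Cn^{3/2}\sqrt T. \tag{6}$$

**Repeating the block.** Take $k$ consecutive blocks of $T$ inputs, and let $L=kT+K+1$. Let $D^{(l)}$ be $D$ computed from block $l$, and put
$$y_l=z^1+\sum_{u\le l}[D^{(u)}]_{V\setminus R}.$$
Block $l$ maps $y_{l-1}$ to $y_l+[D^{(l)}]_R$. Hence $\|Q_{kT}^{z^1}-y_k\|\le\sum_l\|[D^{(l)}]_R\|$, and
$$\Delta^J_{kT}\ge\Delta_{kT}(z^1)\ge\sum_{l\le k}w(D^{(l)}).$$
Taking expectations and letting $k\to\infty$ gives $a_JT\ge\mathbb Ew(D)$. Together with (6), this proves the proposition. ∎

### A.3. A large backlog cannot circulate rapidly.

Fix $x\in\mathbb R^n_{\ge0}$ and integers $1\le H\le T$. Put $m_s=\mathbb EQ^x_s$ and $M=\max_{s\le T}\|m_s\|$. Let $K\ge1$ satisfy
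$$\mathbb P\Big(\max_{s\le T}\|Q^x_s-m_s\|\le K\Big)\ge\tfrac34. \tag{7}$$
Call class $j$ *high* at step $s$ if $m_{s,j}>K+2$.

**Lemma 4.** If no class is high at $H+1$ consecutive steps of $[0,T]$, then
$$\min_{s\le T}\|m_s\|\le\frac{3nH}{T}M+8nK.$$

*Proof.* Fix a class $j$ and a shift $h\in\{1,\dots,H\}$. Let $Y_u=Q^x_{h+u}$, and let $X_u$ be the trajectory from $x$ driven by $\xi_{h+1},\xi_{h+2},\dots$ The two trajectories use the same inputs. By (7), there is a realization such that, for all $u\le T-h$,
$$\|X_u-m_u\|\le K,\qquad\|Y_u-m_{u+h}\|\le K.$$
Fix it and put $D_u=Y_u-X_u$. The norm $\|D_u\|$ is nonincreasing and starts from at most $2M+K$.

Call $(\alpha,\beta)$ an *excursion* if $0\le\alpha<\beta\le T$ and $j$ is high strictly between $\alpha$ and $\beta$, but not at the endpoints. Consider an excursion with $\beta-\alpha>h$. Since $m_{s,j}$ moves by at most one per step, it exceeds $K+1$ on $[\alpha,\beta]$. Thus $X_{u,j}\ge1$ on $[\alpha,\beta-h]$. Moreover,
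$$p:=D_{\alpha,j}\ge m_{\alpha+h,j}-3K-2,\qquad q:=D_{\beta-h,j}\le2K.$$

Suppose $p\ge2K$. By Lemma 1(2), $X_u+p\mathbf 1_j$ is also a trajectory on $[\alpha,\beta-h]$. Comparing it with $Y$ gives
$$\|D_\alpha\|-p\ \ge\ \|D_{\beta-h}-p\mathbf 1_j\|\ =\ \|D_{\beta-h}\|-|q|+p-q\ \ge\ \|D_{\beta-h}\|+p-4K.$$
It follows that
$$\|D_\alpha\|-\|D_{\beta-h}\|\ge2\,(m_{\alpha+h,j}-7K)^+. \tag{8}$$
If $p<2K$, the right side of (8) is zero, so (8) still holds.

Distinct excursions do not overlap. Summing (8) over those longer than $h$ gives $\sum(m_{\alpha+h,j}-7K)^+\le M+K$. This inequality is deterministic, so we may sum it over $h=1,\dots,H$. Every step strictly inside an excursion is counted, because an excursion contains at most $H$ high steps. At most $2H$ other high steps remain, at the two ends of $[0,T]$. Therefore
$$\sum_{s=0}^Tm_{s,j}\le H(M+K)+2HM+7K(T+1)\le3HM+8K(T+1).$$
Sum over $j$ and divide by $T+1$. ∎

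### A.4. Proof of Theorem 1.

Drive the empty system and a stationary copy $Q'$ with the same inputs. Then $\|Q_t\|\le\|Q'_t\|+\|Q'_0\|$. This proves the last statement of the theorem, and its analogue in continuous time.

**Lower bound.** Choose $i$ with $\delta_i=\delta$. By (2), independence, and Jensen's inequality,
$$2\,\mathbb E\|Q_\infty\|\ge\mathbb E\big(A_i(\tau)-(\lambda_i+\delta)\tau\big)^+\quad\text{for all }\tau. \tag{9}$$
For a Poisson variable $A$ with mean $u\ge1$, Hölder's inequality gives $\mathbb E|A-u|\ge u^{3/2}/\sqrt{3u^2+u}\ge\sqrt u/2$.

If $\delta\le\lambda_i/8$, take $u=\lambda_i\tau=(\lambda_i/(8\delta))^2$. The right side of (9) is then at least $\sqrt u/4-\delta\tau=\lambda_i/(64\delta)$. Otherwise, take $\tau=1/(2(\lambda_i+\delta))$. It is then at least $\frac12(1-e^{-\lambda_i\tau})\ge\frac38\lambda_i\tau\ge\lambda_i/(48\delta)$.

**Choice of the horizon.** Rescale time so that $\Lambda=1$; then $0<\delta\le1$. For an absolute constant $C_1\ge1$, set
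$$H=\lceil384\,C_1^2n^4/\delta^2\rceil,\qquad T=6nH,\qquad B=C_1n^{3/2}\sqrt T,\qquad K=B/n.$$
Then $\delta H\ge8B$ and $B\le Cn^4/\delta$. Take $C_1$ large enough that (7) holds for every $x$, by Lemma 3, and that $B$ bounds the error in Proposition 2 up to horizon $T$. Since $a_\emptyset=0$, we have, for all states $y$, all $s\le T$, and all classes $j$,
$$\mathbb E\Delta_s(y)\le\mathbb E\Delta_s^\emptyset\le B,\qquad\mathbb E\Delta^j_H\le-\delta H+B\le-7B. \tag{10}$$

**Negative drift.** We claim that
$$\mathbb E\Delta_T(x)\le-B\quad\text{whenever }\|x\|=22B. \tag{11}$$
Suppose not. With $m_s=\mathbb EQ_s^x$, this means $\|m_T\|>21B$. By (10), $\|m_{s'}\|\le\|m_s\|+B$ for $s\le s'\le T$. Hence $20B<\|m_s\|\le23B$ throughout $[0,T]$.

The conclusion of Lemma 4 would give $\min_s\|m_s\|\le23B/2+8B<20B$. So some class $j$ is high on a whole interval $[\alpha,\alpha+H]\subseteq[0,T]$. On the event in (7), queue $j$ stays at least one on that interval. Lemma 1(2) and (3) then give
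$$\|Q^x_{\alpha+H}\|-\|Q^x_\alpha\|\le\Delta',$$
where $\Delta'$ is $\Delta^j_H$ computed from the inputs of the interval.

We have $\operatorname{Var}\Delta'\le2H\le B^2/3$. By (10), $\Delta'\le-6B$ with probability at least $2/3$. This event meets the event in (7), so
$$\|m_{\alpha+H}\|-\|m_\alpha\|\le-6B+2K\le-4B.$$
Using (10) before and after the interval yields $\|m_T\|\le22B+B-4B+B=20B$. This contradiction proves (11).

**Stationary bound.** If $\|x\|\ge22B$, let $Z=\Delta_T(22B\,x/\|x\|)$. Lemma 1(3) gives $\|Q^x_T\|\le\|x\|+Z$. Here $-22B\le\mathbb EZ\le-B$ and $\operatorname{Var}Z\le2T\le2B^2$. Therefore
$$\mathbb E\|Q^x_T\|^2\le\|x\|^2-2B\|x\|+486B^2. \tag{12}$$
If $\|x\|<22B$, then (10) gives $\mathbb E\|Q^x_T\|^2\le(\|x\|+B)^2+2B^2$, which also implies (12).

Summing (12) along the chain shows that, for every $x$, the Cesàro averages of $\mathbb E\|Q^x_{kT}\|$ have upper limit at most $243B$. Truncate the norm at a fixed level, integrate over a stationary $x$, and then remove the truncation. We obtain $\mathbb E\|Q_\infty\|\le243B\le Cn^4/\delta$. ∎

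## Appendix B. Supplementary material of Section 5.

We prove Theorem 3. Consider a CNF formula with $v$ variables and $\ell$ clauses, and let $\sigma$ be its number of satisfying assignments. Deciding whether $\sigma\ge N$, for a given $1\le N\le2^v$, is PP-complete [14]. We may assume that no clause is empty or contains two opposite literals.

### B.1. Construction.

Let $\varepsilon=1/(C_2(v+\ell)2^v)$, where $C_2$ is a large absolute integer, and let $\rho=\varepsilon^8$. The graph consists of:

- for each variable, a triangle $\{x,\bar x,y\}$ with rates $(1,1,\rho)$;
- for each clause, a class of rate $\varepsilon^{11}$ adjacent to its literals;
- an auxiliary triangle with rates $(1,1,1)$ and a distinguished node $u$;
- a leaf $o$ of rate $\lambda_o=\varepsilon^{13}(N-\frac12)2^{-v}$;
- a hub $h$ of rate $\varepsilon^{13}$, adjacent to all clauses, to $o$, and to $u$.

Rewards decrease in this order: edges of the variable triangles, literal–clause edges, hub–clause edges, $\{h,o\}$, $\{h,u\}$, and edges of the auxiliary triangle. The order within each group is arbitrary. The instance can be written down in polynomial time.

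### B.2. Only the leaf can cause instability.

We first show that $\delta_j\ge\rho/4$ for every $j\ne o$. Set the rates of the clauses, the hub, and the leaf to zero. By Proposition 1, this changes $\delta_j$ by at most $\ell\varepsilon^{11}+2\varepsilon^{13}\le\rho/12$. Now saturate $j$. A triangle that contains neither $j$ nor a neighbor of $j$ is isolated and stable. There are three cases.

- If $j$ lies in a triangle, its two partners drain it at net rate at least $\rho$.
- If $j=h$, class $u$ drains it at rate one. The two other auxiliary classes form a symmetric random walk, which grows sublinearly.
- If $j$ is a clause, each of its literals is matched with $j$ whenever the rest of that literal's triangle is empty. The rest is a birth–death chain that is empty with probability $(1+\frac1\rho+\frac{\rho}{2-\rho})^{-1}\ge\rho/3$.

This proves the bound.

From now on, saturate $o$ and use the original rates. The hub never waits. The total backlog outside $o$ increases by at most the change in overall backlog plus the number of hub arrivals. Since $\varepsilon^{13}<\rho/4$, Lemma 1(3) shows that it has negative drift over a long enough block whenever it is large. The argument of (4) shows that its mean grows sublinearly.

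A hub arrival is matched with $o$ exactly when no clause item is waiting. If $p$ is the long-run average probability of that event, then
$$\delta_o=\varepsilon^{13}p-\lambda_o=\varepsilon^{13}\big(p-(N-\tfrac12)2^{-v}\big). \tag{13}$$
Ranking $\{h,o\}$ above the hub–clause edges would instead give $\delta_o=\varepsilon^{13}-\lambda_o>0$, with the same bounds on the other $\delta_j$. The problem is therefore stabilizable.

### B.3. The hub counts satisfying assignments.

We show that
$$|p-\sigma2^{-v}|\le C(v+\ell)\varepsilon, \tag{14}$$
with $C$ independent of $C_2$.

**Isolated copies.** Cut time into windows of length $H=\varepsilon^{-17}$. At the start of each window, copy the state of the variable triangles. Let the copies evolve with the same arrivals but without any edge to the clauses. By nonexpansiveness, their distance from the true triangles is at most the number $P$ of literal–clause matches in the window. Each such match uses a clause item. Averaged over the first $k$ windows, the mean of $P$ is thus at most $\ell\varepsilon^{11}H=\ell\varepsilon^{-6}$.

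Triangle edges have top priority. So in both the true system and the copies, a literal queue is dominated by an M/M/1 queue with arrival rate $1$ and service rate $1+\rho$. A $y$-queue is dominated by one with rates $\rho$ and $2$. Each triangle therefore holds at most $3/\rho$ items on average, at all times. An isolated triangle in state $q$ empties in mean time at most $\|q\|/\rho$.

**Nearly uniform signs.** For each variable, let $W$ be the copy's $x$-queue minus its $\bar x$-queue. Let $\tau$ be uniform over the first $k$ windows, independently of the arrivals. The probability that a given copy has not emptied between the start of its window and $\tau$ is at most $3/(\rho^2H)=3\varepsilon$.

Put $b=\varepsilon^{-7}$ and $\mathcal A=\{|W|\le b\}$. Let $\pi$ be the stationary law of an isolated triangle. The empty state has mass $(1+\frac2\rho+\frac\rho{2-\rho})^{-1}\le\rho/2$. Each state on a literal branch, and the whole $y$-branch, has at most that mass. Hence $\pi(\mathcal A)\le(b+1)\rho\le2\varepsilon$.

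Let $\psi(q)$ be the expected integral of $\mathbf 1_{\mathcal A}-\pi(\mathcal A)$ until the triangle empties, starting from $q$. This function solves Poisson's equation and satisfies $|\psi(q)|\le\|q\|/\rho$. Dynkin's formula on each window gives
$$\mathbb P(|W(\tau)|\le b)\le\pi(\mathcal A)+6/(\rho^2H)\le8\varepsilon.$$

Given $\tau$ and the state at the start of its window, the copies are independent. Once a copy has emptied, its law is invariant under exchanging $x$ and $\bar x$. The vector of signs of the variables $W(\tau)$ is therefore within $11v\varepsilon$ of a uniform assignment in total variation.

**Reading the assignment.** Let $g=\varepsilon^{-12}$, and consider the following conditions. The failure bounds follow from the estimates above and from Markov's and Doob's inequalities.

| Condition | Failure probability at most |
|---|---|
| $\tau-g$ lies in the same window as $\tau$ | $\varepsilon^5$ |
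| $\lvert W(\tau)\rvert>b$ for every variable | $8v\varepsilon$ |
| $P\le b/3$ in this window | $3\ell\varepsilon$ |
| For every variable and every $\tau'\in[\tau-g,\tau]$, the arrival counts on $(\tau',\tau]$ satisfy $\lvert A_x-A_{\bar x}\rvert+A_y\le b/3$ | $12v\varepsilon$ |
| Every clause has an arrival in $(\tau-g,\tau]$ | $\ell e^{-1/\varepsilon}$ |
| The hub has no arrival in $(\tau-g,\tau]$ | $\varepsilon$ |

Suppose they all hold. Away from zero, $W$ moves up at $x$-arrivals, down at $\bar x$-arrivals, and toward zero at $y$-arrivals. Hence $|W|>2b/3$ throughout $[\tau-g,\tau]$. Since $P\le b/3$, the literal selected by the sign of $W(\tau)$ has a nonempty queue in the true system throughout this interval.

If the resulting assignment satisfies the formula, every clause has a nonempty neighbor, so no clause item waits. Otherwise, some false clause receives an item during the interval, and this item waits. It is still there at time $\tau$, because no hub item arrives and each arrival of one of its literals is matched with the opposite literal.

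So, outside an event of probability $C(v+\ell)\varepsilon$, no clause item waits at $\tau$ exactly when the assignment satisfies the formula. Letting $k\to\infty$ proves (14).

**Conclusion.** For $C_2$ large, the error in (14) is at most $2^{-v}/4$. By (13), $\delta_o\ge\varepsilon^{13}2^{-v}/4$ if $\sigma\ge N$, and $\delta_o\le-\varepsilon^{13}2^{-v}/4$ otherwise. All other $\delta_j$ are at least $\rho/4$. By Proposition 1, the HRF policy is stable if and only if $\sigma\ge N$. In both cases, $|\delta|\ge2^{-Cn}\Lambda$. ∎

## References

1. C. Comte, F. Mathieu, S. M. Varma, and A. Bušić. Online stochastic matching: A polytope perspective. arXiv:2112.14457.
2. J. Mairesse and P. Moyal. Stability of the stochastic matching model. *Journal of Applied Probability* 53, 2016.
3. A. Bušić, V. Gupta, and J. Mairesse. Stability of the bipartite matching model. *Advances in Applied Probability* 45, 2013.
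4. P. Moyal and O. Perry. On the instability of matching queues. *Annals of Applied Probability* 27, 2017.
5. P. Moyal, A. Bušić, and J. Mairesse. On the sub-additivity of stochastic matching. arXiv:2305.00187.
6. F. Baccelli and S. Foss. On the saturation rule for the stability of queues. *Journal of Applied Probability* 32, 1995.
7. S. Kerimov, I. Ashlagi, and I. Gurvich. On the optimality of greedy policies in dynamic matching. *Operations Research* 73, 2025.
8. S. Kerimov, P. Qian, M. Yang, and S. H. Yu. Optimal regret for dynamic matching with static priorities. arXiv:2503.09762, version of October 2026.
9. D. Gamarnik. On deciding stability of constrained homogeneous random walks and queueing systems. *Mathematics of Operations Research* 27, 2002.
10. D. Gamarnik and D. Katz. On deciding stability of multiclass queueing networks under buffer priority scheduling policies. *Annals of Applied Probability* 19, 2009.
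11. S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
12. G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
13. E. Kohlberg and A. Neyman. Asymptotic behavior of nonexpansive mappings in normed linear spaces. *Israel Journal of Mathematics* 38, 1981.
14. J. Simon. *On Some Central Problems in Computational Complexity*. PhD thesis, Cornell University, 1975.
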